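# A Sharp Tolerance Threshold in Fairness-Aware Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In fairness-aware online meta-learning, a learner picks a prior, adapts it to each new task by a gradient step, and pays for the loss and unfairness of the adapted model. Zhao, Chen and Thuraisingham state $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation for strongly convex constraints. They apply their method to the decision boundary covariance (DBC) constraint, which is not strongly convex. We determine what is achievable for that constraint.

We consider a linear model in dimension $d\ge2$ and one fixed, known DBC constraint with tolerance $\epsilon$. Losses are smooth and strongly convex with Lipschitz Hessians, and the step size $\eta$ is small. The benchmark is the best prior that is fair after adaptation on every task, which we assume exists. Let $\eta\Gamma$ bound the DBC that one step can create from a prior with zero DBC, and put $\delta=\Gamma-\epsilon/\eta$.

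If $\delta\le0$, an efficient deterministic algorithm has $O(\log T)$ regret and constant long-term violation. If $\delta>0$, every deterministic learner with sublinear regret has linear worst-case violation. For randomized learners with $O(\log T)$ expected regret on oblivious task sequences, the optimal expected violation for large $T$ is then of order $\eta(\sqrt\delta+\delta\sqrt d)\sqrt T$, up to a factor $\log(e+1/\delta)$ on the second term. Our algorithm for this rate takes time exponential in $d$. Linear violation is unavoidable for $\delta>0$ when $T$ and the number of derivative queries are subexponential in $d$.

## 1 Introduction

A lender may train one model, check that it treats protected groups alike, and then fine-tune it on each new batch of applicants. Decisions are made by the fine-tuned model, so that is the model which must be fair.

Two lines of research bear on this problem. Online meta-learning [2] learns a prior that performs well after adaptation. Online learning with long-term constraints [5] tolerates some infeasible decisions if the total violation is small. Zhao, Chen and Thuraisingham [1] combined them in the algorithm FFML. Their Theorem 2 states $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation. Its hypotheses require smooth, strongly convex constraints, although the accompanying text lists DBC among the constraints covered.

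This difference matters. A small gradient step preserves strong convexity. A linear constraint has no curvature to spare, so a step of any size can make it non-convex in the prior. We show that the consequences are decided by one comparison: whether the tolerance $\epsilon$ is at least the shift $\eta\Gamma$ that one step can cause.

In the setting of the abstract, our contributions are:

- **A sharp threshold.** For $\epsilon\ge\eta\Gamma$, including equality, we obtain logarithmic regret and constant violation, independently of $d$. For $\epsilon<\eta\Gamma$, no deterministic learner makes both quantities sublinear.
- **The rate for smaller tolerances.** For fixed $d$, $\eta$ and $\delta>0$, the optimal expected violation at logarithmic expected regret is $\Theta(\sqrt T)$. Thus randomization recovers the rate stated in [1] and removes its factor $\sqrt{\log T}$, and no further improvement in $T$ is possible. We determine the coefficient of $\sqrt T$ up to constants and one logarithm of $1/\delta$.
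- **The cost of this rate.** For small $\delta>0$, learners with subexponential horizon and query count have violation at least $(1-o(1))\eta\delta T$. Our efficient algorithm matches this, including the leading constant.

## 2 Related Work

**Online meta-learning.** Finn et al. [2] showed that a small gradient step preserves smoothness and strong convexity of the loss. Lemma 1(a) is a version of their result. Fairness constraints were added in [1]. The follow-up [3] states violation $O((\tau T\log T)^{1/4})$ on intervals of length $\tau$. We know of no earlier lower bounds for this model.

**Online convex optimization with long-term constraints.** Fixed convex constraints are studied in [5, 6, 7], and adversarial ones in [8]. For strongly convex losses, logarithmic regret and violation are now known for fixed constraints [7] and for adversarial constraints [9, 10]. The bounds in [10] are polynomial in $d$. Theorem 3 shows that these rates do not survive one adaptation step, even for a fixed, known constraint.

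**Non-convex constraints and randomization.** Non-convex long-term constraints are treated in [11, 12], which do not aim at logarithmic regret. A net of constrained experts is used in [13]. Deterministic learners are known to fail for non-convex losses [14] and for prediction with abstention [15]. Theorem 4 uses the same kind of adversary. The closest precedents for our randomized algorithm are [15, 16], which exploit the gain from abstaining or averaging when experts disagree.

We also borrow multiscale entropy and chaining [17, 18], adaptive regularization [19], and exponentially growing constraint weights [8]. The lower bounds use the block argument of [20] and the hidden-well argument of [21]. Our additions are tasks that create a non-convex feasible set from a linear constraint, and algorithms whose violation depends nearly optimally on $\delta$.

## 3 Preliminaries

### 3.1 Notations

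Norms are Euclidean or operator norms, and $\mathcal B$ is the unit ball of $\mathbb R^d$, $d\ge2$. For a finitely supported distribution $p$, we write $\bar p$ for its mean and $H(p)$ for its entropy. We put $\operatorname{Var}(p)=\mathbb E_p\|x-\bar p\|^2$ and $\langle F,p\rangle=\mathbb E_pF$.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $\mu,\beta,\rho,G,\Gamma$ of Assumption 1, and never on $d,T,\eta,\epsilon$.

### 3.2 Fairness-Aware Constraints

The DBC [4] is the covariance between the protected attribute and the model's score. For a linear model it equals $\langle a,\theta\rangle$ for some vector $a$. We take $a$ to be fixed and known, normalize $\|a\|=1$, and write $\theta=(u,z)$ with $u=\langle a,\theta\rangle$ and $z\in\mathbb R^{d-1}$. The constraint in Eq. (2) of [1] becomes
$$g(\theta)=|u|-\epsilon\le0,\qquad\epsilon\ge0 .$$

### 3.3 Settings and Problem Formulation

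The losses $f_1,\dots,f_T$ are fixed in advance, and $T$ is known. We use the following notation.

| Notation | Description |
|---|---|
| $\mathrm{Alg}_t(\theta)=\theta-\eta\nabla f_t(\theta)$ | base learner |
| $F_t=f_t\circ\mathrm{Alg}_t$ | adapted loss |
| $D_t(\theta)=\langle a,\mathrm{Alg}_t(\theta)\rangle$ | adapted DBC |
| $h_t=g\circ\mathrm{Alg}_t$ | adapted constraint |
| $K=\{\theta\in\mathcal B:h_t(\theta)\le0\ \forall t\}$ | priors that are always fair after adaptation |
| $\delta=\Gamma-\epsilon/\eta$ | signed distance from the threshold |

Before seeing $f_t$, the learner picks $\theta_t\in\mathcal B$ and $s_t\in\mathbb R$. It then deploys $\theta_t'=\mathrm{Alg}_t(\theta_t)+s_ta$ and observes $f_t$. We measure
$$R_T=\sum_tf_t(\theta_t')-\min_{\theta\in K}\sum_tF_t(\theta),\qquad V_T=\sum_tg(\theta_t'),\qquad V_T^+=\sum_t[g(\theta_t')]_+ .$$
Here $V_T$ is the long-term violation of [1], and $V_T\le V_T^+$.

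**Remarks.** The shift $s_t$ represents the dual prior of FFML. Its one-step base learner also subtracts $\eta\lambda\nabla g(\theta_t)$, a multiple of $a$ that is fixed before the task arrives. Our lower bounds allow any such shift, while our algorithms use $s_t=0$.

The comparators in our lower bounds have $u=0$. They are therefore fair before adaptation too, and $0$ is a subgradient of $g$ at each of them. With that choice of subgradient, the lower bounds also apply to the benchmark of [1].

## 4 Methodology

Put $\nu=\mu/4$, $U=\epsilon+\eta G$ and $\mathcal X=\{\theta\in\mathcal B:|u|\le U\}$. For a level $\bar\epsilon\ge\epsilon$, let $\mathrm{OGD}(\bar\epsilon)$ denote projected subgradient descent on $\mathcal X$, with steps $1/(\nu t)$, applied to
$$\mathcal L_t=F_t+32G\,[\,|D_t|-\bar\epsilon\,]_+ .$$
We call its iterates $x_t$. Each violation by $x_t$ improves the regret bound, and both algorithms spend this gain on fairness.

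### 4.1 An Efficient Algorithm

The first algorithm shrinks the DBC coordinate of $x_t$ by an adaptive factor.

> **Algorithm 1.** Set $\bar\epsilon=\max\{\epsilon,\eta\Gamma\}$ and $w_1=1$. In round $t$:
>
> 1. Take $x_t=(u_t,z_t)$ from $\mathrm{OGD}(\bar\epsilon)$ and play $\theta_t=(w_tu_t,z_t)$.
> 2. Compute $y_t=[\,|D_t(x_t)|-\bar\epsilon\,]_+$.
> 3. Set $w_{t+1}=w_t\exp\Big(-\dfrac{y_t}U+\dfrac{(1-w_t)|u_t|}{32U}\Big)$.

A round needs a constant number of gradients and Hessian-vector products, and one projection onto $\mathcal X$.

### 4.2 A Randomized Algorithm

The second algorithm samples priors that have been nearly fair so far. Sampling costs regret. To recover it, the algorithm sometimes averages two samples, which lowers the loss but may be unfair.

We assume $\delta\ge1/T$, raising $\Gamma$ if necessary. The algorithm has three ingredients.

*Shifted midpoint.* Let $x,y\in\mathcal X$ have distance $\ell$ and midpoint $(\bar u,\bar z)$. Define
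$$\operatorname{mid}(x,y)=\big(\operatorname{sign}(\bar u)\,[\,|\bar u|-\eta\rho\ell^2/4\,]_+,\ \bar z\big)\in\mathcal X .$$

*Net.* Let $\mathcal N$ be a maximal $(\eta/T)$-separated subset of $\mathcal X$. Then $\log|\mathcal N|\le L':=d\log(3T/\eta)$.

*Multiscale entropy.* Take nested partitions $\Pi_0,\dots,\Pi_J$ of $\mathcal N$, ending in singletons, such that cells of $\Pi_j$ have diameter at most $2^{-j}\sqrt\delta$. The volumetric covering bound, applied cell by cell, allows $|\Pi_j|\le(1+4/\sqrt\delta)^d9^{jd}$. Let $p^{(j)}$ be the distribution that $p$ induces on $\Pi_j$, and put
$$\mathcal H(p)=\sum_j2^{-j}H(p^{(j)})\le L:=2d\log(9+36/\sqrt\delta).$$

Finally, set $A_1=\nu/16$, $B_1=160\beta^2(4+\delta)/\nu$, $Y_1=1$, and
$$R_0=A_1+B_1L+L'+G\eta+\frac{4G^2}\nu\log(eT)\le CL'.$$

> **Algorithm 2.** *Phase 1.* Play the iterates of $\mathrm{OGD}(\epsilon)$ until $32G\sum_t[h_t(x_t)]_+\ge R_0$.
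>
> *Phase 2.* Number the remaining rounds from $1$ and set $\mathcal N_1=\mathcal N$. In round $t$:
>
> 1. Let $p_t$ be the distribution on $\mathcal N_t$ that minimizes
> $$\Psi_t(p)=\sum_{i<t}\langle F_i,p\rangle-A_t\operatorname{Var}(p)-B_t\mathcal H(p)-Y_tH(p).$$
> 2. Put $v_t=\operatorname{Var}(p_t)$ and $\alpha_t=\min\{\nu/16,\ G^2/(4A_tv_t)\}$, with $1/0=\infty$.
> 3. Draw $x,y\sim p_t$ independently and let $\ell=\|x-y\|$. Play $\operatorname{mid}(x,y)$ with probability
> $$q_t(\ell)=\frac8\nu\Big(\alpha_t+\frac{10\beta^2(\ell^2+\delta)}{B_t}\Big),$$
> and play $x$ otherwise.
> 4. Set $\mathcal N_{t+1}=\{x\in\mathcal N_t:h_t(x)\le\eta/T\}$ and $\kappa_t=p_t(\mathcal N_t\setminus\mathcal N_{t+1})$.
> 5. With $S_t=\mathbb E_{x,y\sim p_t}[\ell^4+\delta\ell^2]$, update
> $$A_{t+1}=A_t+\alpha_t,\qquad B_{t+1}=B_t+\frac{\beta^2S_t}{LB_t},\qquad Y_{t+1}=Y_t\Big(1+\frac{\kappa_t}{2L'}\Big).$$

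The choice of $B_1$ ensures $q_t\le1$. Only the plays are random: the switching time and all $p_t$ are determined by the tasks.

Each regularizer has a separate role. The variance controls the linear part of the loss with no dependence on $d$. The multiscale entropy controls the nonlinear part. The plain entropy controls the removal of unfair priors.

## 5 Analysis

**Assumption 1 (Losses).** Each $f_t:\mathbb R^d\to\mathbb R$ satisfies $\mu I\preceq\nabla^2f_t\preceq\beta I$ and has a $\rho$-Lipschitz Hessian. On $\mathcal B$ we have $\|\nabla f_t\|\le G$ and $|\partial_uf_t(0,z)|\le\Gamma$. The parameters are known and satisfy $0<\mu<\beta$, $\rho>0$, $\Gamma>0$ and $G\ge\beta+\Gamma$.

**Assumption 2 (Step size).** $0<\eta\le\min\{1,\ 1/(4\beta),\ \mu/(128\rho G)\}$.

**Assumption 3 (Feasibility).** $K\ne\emptyset$.

We call a task sequence *admissible* if these assumptions hold. The conditions $\mu<\beta$ and $G\ge\beta+\Gamma$ only leave room for the lower-bound constructions. Assumption 3 is automatic when $\delta\le0$. When $\delta>0$ it cannot be dropped: the tasks $\frac\mu2\|\theta\|^2\pm\Gamma u$ with random signs force $\mathbb EV_T\ge\eta\delta T$.

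**Theorem 1.** On every admissible sequence, Algorithm 1 satisfies
$$R_T\le C\log(eT),\qquad V_T\le\eta[\delta]_+T+8(\epsilon+\eta G).$$

**Theorem 2.** Let $\delta>0$. On every admissible sequence, Algorithm 2 satisfies $\mathbb ER_T\le C\log(eT)$ and
$$\mathbb EV_T^+\le C\eta\Big(\sqrt{\delta T}+\delta\sqrt{dT}\,\log(e+1/\delta)\Big)+Cd\log^2(3T/\eta).$$

The next three theorems assume $\delta>0$ and hold for every $\eta$ allowed by Assumption 2. We write $\delta'=\min\{\delta,\delta_0\}$ for a sufficiently small constant $\delta_0>0$. Since $\delta\le\Gamma$, we have $\delta'\ge c\delta$.

**Theorem 3.** There is $c>0$ such that, if a randomized learner has $\mathbb ER_T\le c\sqrt{\delta T}$ on every admissible sequence, then on some admissible sequence
$$\mathbb EV_T\ge c\eta\Big(\sqrt{\delta T}+\delta\sqrt{T\min\{d,T\}}\Big).$$

**Theorem 4.** Suppose a deterministic learner has $R_T\le\bar R$ on every admissible sequence, where $\bar R\ge0$. Then on some admissible sequence
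$$V_T\ge(1-C\sqrt{\delta'})\,\eta\delta'T-C\eta\sqrt{\delta'}\,\bar R,$$
where $C\sqrt{\delta_0}\le1/2$.

**Theorem 5.** Suppose a randomized learner sees the revealed tasks only through their values and derivatives at $N$ adaptively chosen points in total. Whatever its regret, on some admissible sequence
$$\mathbb EV_T\ge\Big(1-\tfrac43(N+T)e^{-(d-1)/8}\Big)\eta\delta'T .$$

**Regret Discussion.** The table shows the resulting worst-case violation at logarithmic regret.

| Regime | Learner | Violation |
|---|---|---|
| $\delta\le0$ | efficient, deterministic | at most $8(\epsilon+\eta G)$ |
| $0<\delta\le\delta_0$, large $T$ | best deterministic | $(1\pm O(\sqrt\delta))\,\eta\delta T$ |
| $\delta>0$, large $T$ | best randomized | order $\eta(\sqrt\delta+\delta\sqrt d)\sqrt T$, up to $\log(e+1/\delta)$ on the second term |

The last row is tight up to constants in two cases. For fixed $d$ it is $\Theta(\eta\sqrt{\delta T})$, and for fixed $\delta$ it is $\Theta(\eta\sqrt{dT})$.

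Theorem 4 applies to FFML run with exact gradients from a fixed initialization. Hence the guarantee stated in [1] does not extend to DBC when $\epsilon<\eta\Gamma$. All proofs are in the appendices.

## 6 Hard Task Sequences

Each hard task pushes the DBC up or down at random. The push exceeds the tolerance unless $z$ lies in one of several wells. A point between the wells can have lower loss, but is unfair after adaptation.

Fix a smooth nonincreasing function of $\|z\|^2$, denoted $\omega(z)$, that equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/3$. Its first three derivatives have norms bounded independently of $d$. Let $r\le1/2$, and let $Z=-Z\subset\mathbb R^{d-1}$ be a nonempty set of points of norm $r$ at mutual distance at least $r$. Define
$$W(z)=\sum_{\zeta\in Z}\omega\Big(\frac{z-\zeta}r\Big)\frac{\langle\zeta,z\rangle}{r^2},\qquad P(u,z)=\delta'r\tanh(u/r)\,W(z).$$
The summands have disjoint supports, and $W$ is even. Using $Z=-Z$ outside those supports, we have
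$$W(\zeta)=1\ \ (\zeta\in Z),\qquad0\le W\le\tfrac43,\qquad W(z)\le\max_{\zeta\in Z}\frac{\langle\zeta,z\rangle}{r^2}.\tag{1}$$
With $m=(\mu+\beta)/2$ and signs $\sigma_t,\xi_t\in\{\pm1\}$, the tasks are
$$f_t(u,z)=\frac m2\|\theta\|^2+\sigma_t\Big[\Big(\frac\epsilon\eta+\delta'\Big)u-P(u,z)\Big]+\xi_t\psi_t(z).\tag{2}$$
We use two families. The small constants $b,c_0$ are fixed in Appendix D, and $\delta_0\le c_0/4$.

**Family I (two nearby wells).** Take $r=\sqrt{\delta'/c_0}$, $Z=\{\pm re_1\}$ and $\psi_t(z)=bz_1$.

**Family II (many distant wells).** Take $r=1/2$ and a maximal set $Z$. By maximality, the caps $\{z:\langle z,\zeta\rangle\ge r^2/2\}$ cover the sphere of radius $r$. Each has normalized measure at most $e^{-(d-1)/8}$ [23, Lemma 2.2], so $|Z|\ge\max\{2,e^{(d-1)/8}\}$.

Let $n=\min\{T,\lfloor\log_2|Z|\rfloor\}$ and fix a surjection $\chi:Z\to\{\pm1\}^n$. Split the rounds into $n$ blocks of length at least $T/(2n)$. For $t$ in block $i$, put
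$$\psi_t(z)=b\sum_{\zeta\in Z}\chi_i(\zeta)\,\omega\Big(\frac{z-\zeta}r\Big).$$

## 7 Conclusion and Future Work

For a fixed DBC constraint and one small adaptation step, the inequality $\epsilon\ge\eta\Gamma$ decides whether logarithmic regret is compatible with bounded violation. When it fails, the optimal violation grows as $\sqrt T$ for randomized learners and as $T$ for deterministic ones.

A factor $\log(e+1/\delta)$ remains between Theorems 2 and 3. Our hard losses are general smooth, strongly convex functions, and we have not realized them by logistic regression. Several adaptation steps and task-dependent DBC directions are also not covered.

## References

[1] C. Zhao, F. Chen, B. Thuraisingham. Fairness-aware online meta-learning. KDD 2021. arXiv:2108.09435.

[2] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML 2019.

[3] C. Zhao, F. Mi, X. Wu, K. Jiang, L. Khan, F. Chen. Adaptive fairness-aware online meta-learning for changing environments. KDD 2022.

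[4] M. B. Zafar, I. Valera, M. Gomez Rodriguez, K. Gummadi. Fairness constraints: mechanisms for fair classification. AISTATS 2017.

[5] M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.

[6] J. Yuan, A. Lamperski. Online convex optimization for cumulative constraints. NeurIPS 2018.

[7] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, K. Johansson. Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. ICML 2021.

[8] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS 2024.

[9] D. Sarkar, A. Sinha. Preprint on constrained online convex optimization via self-contracted curves, 2026, as described in [10].

[10] D. Sarkar, A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.

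[11] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS 2022.

[12] S. Pan, J. Xu, W. Huang. Online non-convex optimization with long-term non-convex constraints. arXiv:2311.02426.

[13] A. Sinha, R. Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. 2025.

[14] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.

[15] G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. COLT 2020.

[16] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS 2022.

[17] S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, A. Mądry. $k$-server via multiscale entropic regularization. STOC 2018.

[18] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT 2017.

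[19] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[20] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[22] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[23] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Properties of the Adaptation Step

**Lemma 1.** The following hold on $\mathcal B$.

(a) $\|\nabla f_t(\mathrm{Alg}_t(\theta))\|\le G$ and $\|\nabla F_t\|\le G$. The gradient $\nabla F_t$ is $2\beta$-Lipschitz, and
$$F_t(y)-F_t(x)-\langle\nabla F_t(x),y-x\rangle\ge\nu\|y-x\|^2 .$$

(b) $D_t$ is $1$-Lipschitz, $\nabla D_t$ is $\eta\rho$-Lipschitz, $\frac12\le\partial_uD_t\le1$, and $|D_t(0,z)|\le\eta\Gamma$.

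(c) $K\subseteq\mathcal X$, and $h_t\le2\eta G$ on $\mathcal X$.

*Proof.* Write $x'=\mathrm{Alg}_t(x)$. The Jacobian $J(x)=I-\eta\nabla^2f_t(x)$ is $\eta\rho$-Lipschitz and satisfies $\frac34I\preceq J\preceq I$. Since $\nabla D_t=Ja$, part (b) follows. Part (c) follows from $|D_t(\theta)-u|\le\eta G$.

For (a), we have $\nabla f_t(x')=\bar J\nabla f_t(x)$, where $\bar J$ is the average of $J$ on the segment $[x,x']$. Hence $\|\nabla f_t(x')\|\le G$. So $\nabla F_t(x)=J(x)\nabla f_t(x')$ has norm at most $G$ and Lipschitz constant at most $\beta+\eta\rho G\le2\beta$. The remainder in (a) equals
$$\big[f_t(y')-f_t(x')-\langle\nabla f_t(x'),y'-x'\rangle\big]+\big\langle\nabla f_t(x'),\,y'-x'-J(x)(y-x)\big\rangle .$$
As $\|y'-x'\|\ge\frac34\|y-x\|$, this is at least $(\frac{9\mu}{32}-\frac{\eta\rho G}2)\|y-x\|^2\ge\nu\|y-x\|^2$. ∎

**Lemma 2.** For all $n\le T$ and $\theta\in K$, the iterates of $\mathrm{OGD}(\bar\epsilon)$ satisfy
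$$\sum_{t\le n}\big(F_t(x_t)-F_t(\theta)\big)+32G\sum_{t\le n}[\,|D_t(x_t)|-\bar\epsilon\,]_+\le C\log(eT).$$

*Proof.* The function $\mathcal L_t$ is the maximum of $F_t$ and $F_t+32G(\pm D_t-\bar\epsilon)$. By Lemma 1 and $32G\eta\rho\le\nu$, each of these is $\nu$-strongly convex and $33G$-Lipschitz. For such losses, gradient descent with steps $1/(\nu t)$ has regret at most $(33G)^2(1+\log n)/(2\nu)$ [22, Theorem 1]. Finally, $\mathcal L_t=F_t$ on $K$. ∎

## B Proof of Theorem 1

Since $|u_t|\le U$ and $we^{1-w}\le1$, induction gives $0<w_t\le1$. Fix a round and drop its index. We claim that
$$|D(\theta)|-\bar\epsilon\le4wy-\tfrac12w(1-w)|u|.\tag{3}$$
By symmetry, assume $u\ge0$. Lemma 1(b) and $\eta\Gamma\le\bar\epsilon$ give $y\le u$ and
$$-D(\theta)-\bar\epsilon\le-\tfrac12wu,\qquad D(\theta)-\bar\epsilon\le y-\tfrac12(1-w)u,\qquad D(\theta)-\bar\epsilon\le wu .$$
The first inequality gives the required bound on $-D(\theta)$. If $w\ge1/4$, the second gives the bound on $D(\theta)$. If $w<1/4$, average the second and third with weights $4w$ and $1-4w$. This yields $D(\theta)-\bar\epsilon\le4wy-w(1+2w)u$, and (3) follows.

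On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Therefore
$$w_t-w_{t+1}\ge w_t\Big(\frac{y_t}{2U}-\frac{(1-w_t)|u_t|}{16U}\Big).$$
So the right side of (3) is at most $8U(w_t-w_{t+1})$. Summing, and using $\bar\epsilon-\epsilon=\eta[\delta]_+$, proves the violation bound.

The inequality $w_{T+1}\le1$ says that $\sum_t(1-w_t)|u_t|\le32\sum_ty_t$. Since $F_t$ is $G$-Lipschitz,
$$\sum_tF_t(\theta_t)\le\sum_tF_t(x_t)+32G\sum_ty_t .$$
Lemma 2 now gives the regret bound. ∎

## C Proof of Theorem 2

If $\delta<1/T$, the algorithm runs with $\delta=1/T$. The bound for that value is absorbed by $Cd\log^2(3T/\eta)$. We therefore assume $\delta\ge1/T$.

**Lemma 3.** Let $x,y\in\mathcal X$, $\ell=\|x-y\|$, $\theta=\operatorname{mid}(x,y)$ and $\hat h=\max\{0,h_t(x),h_t(y)\}$. Then
$$F_t(\theta)\le\frac{F_t(x)+F_t(y)}2-\frac{\nu\ell^2}8,\qquad h_t(\theta)\le\hat h+\eta\min\{\delta,\rho\ell^2\}.$$

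*Proof.* By Lemma 1(a), the ordinary midpoint $(\bar u,\bar z)$ gains at least $\nu\ell^2/4$ in loss. The shift costs at most $G\eta\rho\ell^2/4\le\nu\ell^2/8$.

By Lemma 1(b), $|D_t(\bar u,\bar z)|\le\epsilon+\hat h+\eta\rho\ell^2/8$. Hence $h_t(\theta)\le\hat h+\eta\rho\ell^2$.

For the other bound, assume $\bar u\ge0$. Then $-D_t(\theta)\le-D_t(0,\bar z)\le\eta\Gamma=\epsilon+\eta\delta$. If the shift reaches $u=0$, then also $D_t(\theta)\le\epsilon+\eta\delta$. Otherwise it lowers $D_t$ by at least $\eta\rho\ell^2/8$, so $D_t(\theta)\le\epsilon+\hat h$. ∎

**Lemma 4.** In Phase 2, let $\Phi_t(p)=\langle F_t,p\rangle-\alpha_t\operatorname{Var}(p)$. For every distribution $p$ on $\mathcal N_t$,
$$\Phi_t(p_t)-\Phi_t(p)-A_t\|\bar p-\bar p_t\|^2-B_t\sum_j2^{-j}\mathrm{KL}(p^{(j)}\|p_t^{(j)})\le\frac{G^2}{4A_t}+\frac{9\beta^2S_t}{B_t}.$$

*Proof.* Define
$$\varphi(x)=F_t(x)-F_t(\bar p_t)-\langle\nabla F_t(\bar p_t),x-\bar p_t\rangle-\alpha_t\|x-\bar p_t\|^2 .$$
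Since $\mathbb E_p\|x-\bar p_t\|^2=\operatorname{Var}(p)+\|\bar p-\bar p_t\|^2$, we have
$$\Phi_t(p)=F_t(\bar p_t)+\langle\nabla F_t(\bar p_t),\bar p-\bar p_t\rangle+\alpha_t\|\bar p-\bar p_t\|^2+\langle\varphi,p\rangle .$$
Thus $\Phi_t(p_t)-\Phi_t(p)\le G\|\bar p-\bar p_t\|+\langle\varphi,p_t-p\rangle$. The first term, minus $A_t\|\bar p-\bar p_t\|^2$, is at most $G^2/(4A_t)$.

For the second term, Lemma 1(a) shows that $\varphi$ is convex and nonnegative, with $\|\nabla\varphi(x)\|\le3\beta\|x-\bar p_t\|$. Consequently
$$\varphi(x)-\varphi(y)\le3\beta\|x-\bar p_t\|\,\|x-y\|.$$
Let $\varphi_j(x)$ be the minimum of $\varphi$ on the cell of $\Pi_j$ that contains $x$. Put $\Delta_0=\varphi_0$ and $\Delta_j=\varphi_j-\varphi_{j-1}$. Then $\varphi=\sum_j\Delta_j$ on $\mathcal N$. Each $\Delta_j$ is nonnegative and constant on the cells of $\Pi_j$, and
$$\Delta_0(x)\le3\beta\|x-\bar p_t\|^2,\qquad\Delta_j(x)\le3\beta\,2^{1-j}\sqrt\delta\,\|x-\bar p_t\|\quad(j\ge1).$$
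For $\Delta\ge0$ and $B>0$, the variational formula for relative entropy gives
$$\langle\Delta,\pi-\pi'\rangle-B\,\mathrm{KL}(\pi'\|\pi)\le\mathbb E_\pi\Delta+B\log\mathbb E_\pi e^{-\Delta/B}\le\frac{\mathbb E_\pi\Delta^2}{2B}.$$
Apply this at level $j$ with $B=2^{-j}B_t$, and sum over $j$. The total is at most
$$\frac{9\beta^2}{2B_t}\Big(\mathbb E_{p_t}\|x-\bar p_t\|^4+4\delta v_t\Big)\le\frac{9\beta^2S_t}{B_t}.$$
The last step uses $\mathbb E\ell^2=2v_t$ and Jensen's inequality $\mathbb E\|x-\bar p_t\|^4\le\mathbb E\ell^4$. ∎

*Proof of Theorem 2.* Fix $\theta^*\in K$, and let $x^*$ be its nearest net point. Since $h_t$ is $1$-Lipschitz, $x^*$ is never removed. Let Phase 2 last $n\le T$ rounds, and put $M_t=\Psi_t(p_t)$.

**Step 1: regret in Phase 2.** The entropy term gives $p_t$ full support on $\mathcal N_t$. By first-order optimality, every distribution $p$ on $\mathcal N_t$ satisfies
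$$\Psi_t(p)\ge M_t+A_t\|\bar p-\bar p_t\|^2+B_t\sum_j2^{-j}\mathrm{KL}(p^{(j)}\|p_t^{(j)})+Y_t\mathrm{KL}(p\|p_t).$$
We also have
$$\Psi_{t+1}\ge\Psi_t+\Phi_t-L(B_{t+1}-B_t)-L'(Y_{t+1}-Y_t)$$
and $\mathrm{KL}(p_{t+1}\|p_t)\ge-\log(1-\kappa_t)\ge\kappa_t$. Take $p=p_{t+1}$, and use Lemma 4 and the update rules:
$$M_{t+1}-M_t\ge\langle F_t,p_t\rangle-\alpha_tv_t-\frac{G^2}{4A_t}-\frac{10\beta^2S_t}{B_t}+L'(Y_{t+1}-Y_t).$$
Lemma 3 and the symmetry between $x$ and $y$ give
$$\mathbb EF_t(\theta_t)\le\langle F_t,p_t\rangle-\frac\nu8\mathbb E[q_t(\ell)\ell^2]=\langle F_t,p_t\rangle-2\alpha_tv_t-\frac{10\beta^2S_t}{B_t}.$$
Combining the last two displays,
$$\mathbb EF_t(\theta_t)+L'(Y_{t+1}-Y_t)\le M_{t+1}-M_t+\Big(\frac{G^2}{4A_t}-\alpha_tv_t\Big).$$
The bracket vanishes unless $\alpha_t=\nu/16$. In the $i$-th such round, $A_t\ge i\nu/16$. So the brackets sum to at most $(4G^2/\nu)\log(eT)$.

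Evaluating $\Psi_{n+1}$ at the point mass on $x^*$ gives $M_{n+1}\le\sum_tF_t(\theta^*)+G\eta$. Also $M_1\ge-A_1-B_1L-L'$. Hence
$$\sum_{t\le n}\big(\mathbb EF_t(\theta_t)-F_t(\theta^*)\big)+L'(Y_{n+1}-1)\le R_0.\tag{4}$$

**Step 2: removed mass.** The sum in (4) is at least $-2GT$, so $Y_{n+1}\le CT$. The update rule gives $\log Y_{n+1}\ge\sum_t\kappa_t/(4L')$. Therefore $\sum_t\kappa_t\le CL'\log(eT)$.

**Step 3: violation in Phase 2.** A sample has $h_t\le\eta/T$ unless it is removed, and always has $h_t\le2\eta G$. By Lemma 3,
$$\begin{aligned}\mathbb E[h_t(\theta_t)]_+&\le\frac\eta T+4\eta G\kappa_t+\eta\,\mathbb E\big[q_t(\ell)\min\{\delta,\rho\ell^2\}\big]\\&\le\frac\eta T+4\eta G\kappa_t+C\eta\Big(\alpha_t\min\{\delta,v_t\}+\frac{\delta v_t}{B_t}\Big).\end{aligned}\tag{5}$$

Consider the first term in parentheses. Over rounds with $A_t\le\sqrt{T/\delta}$, the $\alpha_t$ sum to at most $\sqrt{T/\delta}+\nu$. In the other rounds, $\alpha_tv_t\le G^2\sqrt{\delta/T}/4$. Thus
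$$\sum_t\alpha_t\min\{\delta,v_t\}\le C\sqrt{\delta T}.$$

For the second term, put $b_t=B_{t+1}-B_t$. Then $b_t\le\nu/40\le B_t$ and
$$v_t^2+\delta v_t\le S_t=LB_tb_t/\beta^2 .$$
Let $B^+=\sqrt{T/L}$ and $B^-=\min\{1,\delta\}B^+$, and split the rounds into three groups.

- If $B_t\le B^-$, then $\delta v_t/B_t\le Lb_t/\beta^2$. These $b_t$ sum to at most $2B^-$, so the group contributes at most $C\delta\sqrt{LT}$.
- If $B_t\ge B^+$, then $v_t\le1$ bounds the contribution by $\delta T/B^+=\delta\sqrt{LT}$.
- Otherwise, $v_t/B_t\le\sqrt{Lb_t/B_t}/\beta$. Over these rounds, $\sum b_t/B_t\le2\log(2B^+/B^-)$. By Cauchy–Schwarz, they contribute at most $C\delta\sqrt{LT\log(e+1/\delta)}$.

Since $L\le Cd\log(e+1/\delta)$, summing (5) gives the claimed violation bound for Phase 2.

**Step 4: Phase 1.** Its total positive violation is at most $R_0/(32G)+2\eta G\le CL'$. If it never ends, Lemma 2 bounds the regret. If it ends, Lemma 2 bounds its regret against $\theta^*$ by $C\log(eT)-R_0$. Adding (4) cancels $R_0$ and gives $\mathbb ER_T\le C\log(eT)$. ∎

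## D Proof of Theorem 3

**Admissibility.** Both families satisfy $\delta'\le c_0r^2$. The summands of $W$ have disjoint supports, as do those of $\psi_t$. So there is an absolute constant $C_1$ such that, for $j=1,2,3$,
$$\|\nabla^jP\|\le C_1\delta'r^{1-j}\le C_1c_0,\qquad\|\nabla^j\psi_t\|\le C_1b .$$
Choose $b$ and then $c_0$ so that
$$2C_1b\le\min\Big\{\frac{\beta-\mu}2,\ \rho\Big\},\qquad c_0\le\min\Big\{b,\ \frac m{4C_1},\ \frac{3m}{16G}\Big\}.$$
Then (2) meets the Hessian conditions, and $\|\nabla f_t\|\le\beta+\Gamma\le G$ on $\mathcal B$. By (1),
$$|\partial_uf_t(0,z)|=|\epsilon/\eta+\delta'(1-W(z))|\le\Gamma .$$

Put $\tau=1-\eta m\in(\frac34,1)$ and $k(u,z)=\delta'\big(1-\operatorname{sech}^2(u/r)W(z)\big)$. The choice $(\theta,s)$ deploys $\theta'=(u',z')$, where
$$u'=\tau u+s-\sigma_t\big(\epsilon+\eta k(\theta)\big),\qquad z'=\tau z+\eta\sigma_t\nabla_zP(\theta)-\eta\xi_t\nabla\psi_t(z).\tag{6}$$
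For $\zeta\in Z$, the prior $\theta_\zeta=(0,\zeta)$ adapts to
$$\theta_\zeta'=(-\sigma_t\epsilon,\ z_\zeta'),\qquad z_\zeta'=\tau\zeta-\eta\xi_t\nabla\psi_t(\zeta).$$
Thus $\theta_\zeta\in K$, and the sequence is admissible for all choices of signs.

If $\sigma_t$ is uniform and independent of $(\theta,s)$, then (6) and $|u'|\ge-\sigma_tu'$ give
$$\mathbb E_{\sigma_t}g(\theta')\ge\eta k(\theta)\ge\eta\delta'(1-W(z)).\tag{7}$$

**The comparators.** Since $P$ is odd in $u$, the value
$$F_t(\theta_\zeta)=\frac m2\big(\epsilon^2+\|z_\zeta'\|^2\big)-\Big(\frac\epsilon\eta+\delta'\Big)\epsilon+P(\epsilon,z_\zeta')+\xi_t\psi_t(z_\zeta')$$
does not depend on $\sigma_t$. Moreover, $\nabla f_t(\theta_\zeta')=(\sigma_t\phi_\zeta,Q_\zeta)$, where
$$\phi_\zeta=-m\epsilon+\frac\epsilon\eta+k(\epsilon,z_\zeta'),\qquad Q_\zeta=mz_\zeta'+\nabla_zP(\epsilon,z_\zeta')+\xi_t\nabla\psi_t(z_\zeta').$$
Neither quantity depends on $\sigma_t$, and $|\phi_\zeta|\le G$ by Lemma 1(a).

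In Family I, $z_\zeta'=\tau\zeta-\eta b\xi_te_1$, and
$$Q_\zeta=m\tau\zeta+\tau b\xi_te_1+\nabla_zP(\epsilon,z_\zeta')\tag{8}$$
is parallel to $e_1$. Negating both $\zeta$ and $\xi_t$ preserves $F_t(\theta_\zeta)$ and $\phi_\zeta$, and negates $Q_\zeta$. Expanding, and using $0\le P(\epsilon,\cdot)\le\frac43\delta'r$, we find constants $F^*$ and $X$ with
$$F_t(\theta_{\pm re_1})=F^*\pm\xi_tX,\qquad|X-\tau^2br|\le\tfrac23\delta'r.\tag{9}$$
Since $\delta'\le b/4$, we have $X\ge br/4$.

In Family II, both $\zeta$ and $z_\zeta'=\tau\zeta$ lie where the cutoff around $\zeta$ is locally equal to $1$. Hence $\phi_\zeta$ is a constant and, for a constant $F^*$,
$$Q_\zeta=\Big(m\tau+\frac{\delta'}r\tanh\frac\epsilon r\Big)\zeta,\qquad F_t(\theta_\zeta)=F^*+b\xi_t\chi_i(\zeta)\quad(t\text{ in block }i).\tag{10}$$

In both families, for uniform $\xi_t$, we obtain $\mathbb E\phi_\zeta=\bar\phi$ and $\mathbb EQ_\zeta=\gamma\zeta$, where $\bar\phi$ and $\gamma$ do not depend on $\zeta$ or $t$. Also $|\gamma-m\tau|\le C_1\delta'/r\le m/4$, so $m/2\le\gamma\le2m$.

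The next lemma says that any saving in expected loss must be paid for in expected violation.

**Lemma 5.** Let $\sigma_t,\xi_t$ be independent uniform signs. For each family there is $\Lambda$ with $0<\Lambda\le3mr^2/(\eta\delta')$ such that, for all $t$ and all $(\theta,s)$,
$$\mathbb Ef_t(\theta')+\Lambda\,\mathbb Eg(\theta')\ge F^*.$$

*Proof.* Apply convexity of $f_t$ at $\theta_\zeta'$, substitute (6), and average over $\sigma_t$:
$$\mathbb E_{\sigma_t}f_t(\theta')\ge F_t(\theta_\zeta)-\eta\phi_\zeta k(\theta)+\tau\langle Q_\zeta,z-\zeta\rangle-\eta\xi_t\langle Q_\zeta,\nabla\psi_t(z)-\nabla\psi_t(\zeta)\rangle.\tag{11}$$
The last term is zero in Family I. It has mean zero in Family II, where $Q_\zeta$ is not random.

Choose $\zeta\in Z$ to maximize $\langle\zeta,z\rangle$. By (1),
$$\langle\zeta,z-\zeta\rangle\ge r^2(W(z)-1)\ge-r^2k(\theta)/\delta' .$$
Averaging (11) over $\xi_t$ now gives
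$$\mathbb Ef_t(\theta')\ge F^*-\Lambda\eta k(\theta),\qquad\Lambda=\bar\phi+\frac{\tau\gamma r^2}{\eta\delta'}.$$
The second summand of $\Lambda$ is at least $3m/(8c_0)\ge2G\ge2|\bar\phi|$ and at most $2mr^2/(\eta\delta')$. This gives the stated range for $\Lambda$, and (7) completes the proof. ∎

*Proof of Theorem 3.* Draw all signs independently and uniformly. Applying Lemma 5 conditionally on the past and summing,
$$\mathbb ER_T+\Lambda\,\mathbb EV_T\ge TF^*-\mathbb E\min_{\zeta\in Z}\sum_tF_t(\theta_\zeta).$$
We use Khintchine's inequality $\mathbb E|\xi_1+\dots+\xi_j|\ge\sqrt{j/2}$.

In Family I, (9) makes the right side at least $\frac{br}4\sqrt{T/2}\ge c\sqrt{\delta T}$. Here $\Lambda\le C/\eta$.

In Family II, the surjectivity of $\chi$ lets the comparator take the better sign in every block. By (10), the right side is at least $bn\sqrt{T/(4n)}\ge c\sqrt{T\min\{d,T\}}$. Here $\Lambda\le C/(\eta\delta)$.

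Take the constant in the regret hypothesis small enough, recalling that $\delta\le\Gamma$. Then $\mathbb ER_T$ is at most half of either lower bound. Family I therefore forces $\mathbb EV_T\ge c\eta\sqrt{\delta T}$, and Family II forces $\mathbb EV_T\ge c\eta\delta\sqrt{T\min\{d,T\}}$. The larger of these is at least half their sum, and some fixed sign sequence attains it. ∎

## E Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Use Family I with independent uniform $\sigma_t$. When the learner plays $\theta_t=(u_t,z_t)$, set $\xi_t=\operatorname{sign}(z_{t,1})$, with $\operatorname{sign}(0)=1$. The learner is deterministic, so each realization of $(\sigma_t)$ defines a fixed admissible sequence.

Apply (11) with $\zeta=\xi_tre_1$. By (8), $Q_\zeta=\xi_t(\tau b+\iota)e_1$ with $|\iota|\le Cr$. Using (9) and $|k|\le\delta'=c_0r^2$,
$$\begin{aligned}\mathbb E_{\sigma_t}f_t(\theta_t')&\ge F^*+X-G\delta'+\tau(\tau b+\iota)(|z_{t,1}|-r)\\&\ge F^*+\frac b4|z_{t,1}|-Cr^2,\end{aligned}$$
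provided that $\delta_0$, and hence $r$, is small enough.

By (9), the total losses of the two comparators average to $TF^*$. The regret hypothesis therefore gives
$$\sum_t\mathbb E|z_{t,1}|\le C(\bar R+r^2T).$$
By (1), $W(z)\le|z_1|/r$. So (7) gives
$$\mathbb EV_T\ge\eta\delta'\big(T-CrT-C\bar R/r\big).$$
Substitute $r=\sqrt{\delta'/c_0}$ and choose a realization that attains the mean. The constant $C$ does not depend on $\delta_0$, so we may also require $C\sqrt{\delta_0}\le1/2$. ∎

*Proof of Theorem 5.* Take $r$ and $Z$ from Family II, and draw $\zeta^*\in Z$ uniformly. In (2), put $\psi_t=0$, keep only the summand $\zeta^*$ in $W$, and use independent uniform $\sigma_t$. The proofs of admissibility and of (7) still apply, with $(0,\zeta^*)\in K$.

Consider a reference run with the same signs and learner randomness, but with $P=0$. Its queries and plays comprise at most $N+T$ points, all independent of $\zeta^*$. The closed balls of radius $r/3$ around the points of $Z$ are disjoint. So, with probability at least $1-(N+T)/|Z|$, none of these points has its $z$-coordinate in the ball around $\zeta^*$.

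On that event, induction over the queries shows that the true run equals the reference run, and $W(z_t)=0$ for all $t$. Otherwise $W(z_t)\le4/3$. By (7),
$$\mathbb EV_T\ge\eta\delta'T\Big(1-\frac43\cdot\frac{N+T}{|Z|}\Big).$$
Since $|Z|\ge e^{(d-1)/8}$, some fixed choice of $\zeta^*$ and $(\sigma_t)$ gives the claim. ∎
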